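# On the Number of Columns Needed to Approximate Leverage Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for ridge leverage scores, such as BLESS, estimate all the scores of an $n\times n$ kernel matrix from a few weighted columns. For relative accuracy $t$ they use at least of order $d/t^2$ columns, where $d$ is the effective dimension. We determine how many columns the task requires, and find that the answer depends on the sign of the weights. If negative weights are allowed, $(4+2/t)d$ columns always suffice, and no weight matrix improves the leading term by more than a factor two. With positive weights the answer is $\Theta(\min\{n,\frac dt\sqrt{\log(2+nt/d)},\frac d{t^2}\})$. We also give an algorithm that computes all the scores, along the whole regularization path, from $\widetilde O(nd/t)$ kernel evaluations. This improves on $\widetilde O(nd/t^2)$ and is optimal up to logarithms.

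## 1 Introduction

Ridge leverage scores are the usual sampling weights for Nyström approximation [2, 3]. They are also, up to scale, the posterior variances of a Gaussian process, and they are the inclusion probabilities of a determinantal point process. In these last two roles they are of interest in themselves, and one wants them to small relative error.

Exact computation needs the whole kernel matrix. Fast methods instead keep a *dictionary*, a small weighted set of columns, and estimate each score by a closed formula. Rudi, Calandriello, Carratino and Rosasco [1] put these methods in a common form, with a free weight matrix. They compare them by running time and by the dictionary size needed for relative accuracy $t$, and they introduce BLESS, which uses of order $d\log n/t^2$ columns.

The guarantees in [1, 3, 4] are obtained by approximating a covariance operator in every direction, with positive weights. The task asks for less: only $n$ numbers must be right, and the formula makes sense for other weights. We ask how small a dictionary can be when nothing else is required.

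We first answer this question up to constants. With signed weights the size is of order $d/t$, whatever the value of $n$. With positive weights it grows slowly with $n$ until it reaches $d/t^2$. Thus, for very large matrices, negative weights give a quadratic saving in $1/t$.

We then turn to computation. Adding a thinning stage to BLESS produces a dictionary of size $O(d\log n/t)$, in time that depends on $n$ only through logarithms. Together with a lower bound, this determines up to logarithms how many kernel evaluations are needed to compute all the scores. Proofs are in the appendices.

## 2 Leverage scores from few columns

We fix the problem and recall earlier work, then present the first algorithm and the bounds on dictionary size.

### 2.1 Leverage scores

Let $K\in\mathbb R^{n\times n}$ be positive semidefinite and let $\lambda>0$. The leverage scores and the effective dimension are
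$$\ell(i,\lambda)=\big(K(K+\lambda nI)^{-1}\big)_{ii},\qquad d_{\rm eff}(\lambda)=\sum_{i=1}^n\ell(i,\lambda).$$

### 2.2 Approximate leverage scores

A dictionary is a set $J\subseteq[n]$ together with a $|J|\times|J|$ matrix $A$. As in [1, Eq. (3)], it defines the estimates
$$\widetilde\ell(i,\lambda)=\frac1{\lambda n}\Big(K_{ii}-K_{J,i}^\top(K_{J,J}+\lambda nA)^{-1}K_{J,i}\Big).\tag{1}$$
The dictionary is *$t$-accurate* if
$$\frac1{1+t}\,\ell(i,\lambda)\le\widetilde\ell(i,\lambda)\le(1+t)\,\ell(i,\lambda)\qquad\text{for all }i.\tag{2}$$

It is convenient to use vectors $a_1,\dots,a_n$ with Gram matrix $L=K/(\lambda n)$. For real weights $w$, put
$$S_w=I+\sum_iw_i\,a_i\otimes a_i,\qquad \ell_i(w)=\langle a_i,S_w^{-1}a_i\rangle .$$
We call $w$ *admissible* if $S_w\succ0$. By the Woodbury identity, $\ell_i(w)$ is then the estimate (1) with $J=\operatorname{supp}w$ and $A=\operatorname{diag}(1/w_j)$. The true scores correspond to $w=\mathbf 1$.

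In Gaussian process terms, the weight $w_j$ is an observation with noise variance $\lambda n/w_j$. A negative weight takes information away.

### 2.3 Previous bounds on dictionary size

**Sampling [1, 3, 4].** Recursive-RLS, SQUEAK and BLESS find weights $w\ge0$ with
$$(1-\varepsilon)S_{\mathbf 1}\preceq S_w\preceq(1+\varepsilon)S_{\mathbf 1}.\tag{3}$$
This implies (2) for $\varepsilon=t/(1+t)$. Sampling achieves it with $\widetilde O(d_{\rm eff}/t^2)$ columns.

**Spectral sparsification [5, 6].** The barrier method achieves (3) with $O(d_{\rm eff}/\varepsilon^2)$ columns. This order is optimal for (3). It is the best bound we know of for (2) with general matrices.

**Resistance sparsifiers [7, 8, 9].** For graph Laplacians, the related task of preserving effective resistances is known to be easier than (3). Lau, Wang and Zhou [9] use $O(N\log^{3.5}N/t)$ edges for unweighted graphs on $N$ vertices. These constructions rely on expansion or on graph decompositions. The spectral sketches in [9] contain a square-root logarithmic factor like the one in Theorem 2.

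**Ellipsoid coresets [10].** A term of order dimension over $t$ appears in coresets for minimum volume ellipsoids. There, the goal is one upper bound common to all the scores. In (2), each score has a prescribed value that must be matched from both sides.

### 2.4 Sampling and correcting

If the estimate at a point $i$ is wrong, we can make it exact by changing $w_i$ alone. This costs at most one column, and it may make $w_i$ negative. It also disturbs the other estimates, but a single potential bounds the number of corrections.

We state the method for general target weights $w^*\ge0$, with $\ell_i=\ell_i(w^*)$. The main case is $w^*=\mathbf 1$.

> **Algorithm 1 (Sample and correct).** Let $q=1+1/t$.
> 1. Draw independent counts $N_i\sim\mathrm{Poisson}(q\,w_i^*\ell_i)$.
> 2. Independently draw a set $T$ with probability proportional to $\det(L_{T,T})\prod_{i\in T}w_i^*$. Add one to $N_i$ for each $i\in T$.
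> 3. Set $w_i=N_i/(q\ell_i)$.
> 4. While $\ell_i(w)/\ell_i\notin[\frac1{1+t},1+t]$ for some $i$, add $1/\ell_i-1/\ell_i(w)$ to $w_i$.

Steps 1 and 2 draw a regularized determinantal process of Dereziński [12]. Step 4 is Gaussian iterative proportional scaling [11].

The gain comes from balancing the two phases. A sample of $M$ columns has log-determinant divergence of order $d_{\rm eff}^2/M$ from the target, and each correction removes about $t^2$ of it. The total $M+d_{\rm eff}^2/(Mt^2)$ is smallest at $M=d_{\rm eff}/t$.

### 2.5 Theoretical guarantees

**Theorem 1 (signed weights).** *Let $t>0$.*

*(a) Every $K$ has, for every $\lambda>0$, a $t$-accurate dictionary with real diagonal $A$ and*
$$|J|\le\Big(4+\frac2t\Big)d_{\rm eff}(\lambda).$$
*Algorithm 1 always stops, its output is admissible and $t$-accurate, and its expected size satisfies this bound.*

*(b) For every $n$ and $d\ge1$, there is an $n\times n$ matrix with $d_{\rm eff}(\lambda)\le d$ for which every $t$-accurate dictionary, with any matrix $A$, has $|J|\ge\min\{n,(1+1/t)d-1\}$.*

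Part (a) extends beyond the sample. For a kernel on any set $X$, at most $(4+2/t)d_{\rm eff}(\lambda)$ signed observations in $X$ reproduce the posterior variance within a factor $1+t$ at *every* point of $X$. No smoothness or compactness is needed.

Now let $\mathcal M_+(n,d,t)$ be the least $M$ such that every $n\times n$ matrix with $d_{\rm eff}(\lambda)\le d$ has a $t$-accurate dictionary of size at most $M$ with *positive* diagonal $A$.

**Theorem 2 (positive weights).** *For $1\le d\le n$ and $0<t\le1$, with absolute constants,*
$$\mathcal M_+(n,d,t)=\Theta\Big(\min\Big\{n,\ \frac dt\sqrt{\log\Big(2+\frac{nt}d\Big)},\ \frac d{t^2}\Big\}\Big).$$

So no method with positive weights can have a guarantee that is independent of $n$ and better than $d/t^2$. On the other hand, when $n$ is polynomial in $d/t$, positivity costs only the square root of a logarithm. The upper bound is an existence statement, proved by partial colouring in the spirit of [9, 13, 14]. Table 1 collects the results.

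| Method | Weights | Columns | Entries read for all scores |
|---|---|---|---|
| Sampling [1, 3, 4] | positive | $\widetilde O(d/t^2)$ | $\widetilde O(nd/t^2)$ |
| Barrier method [5, 6] | positive | $O(d/t^2)$ | – |
| Theorem 1 | signed | $(4+2/t)d$ | – |
| Theorem 2 | positive | $O(\frac dt\sqrt{\log(2+nt/d)})$ | – |
| Theorem 3 | positive | $O(d\log n/t)$ | $\widetilde O(nd/t)$ |
| Corollary 1 | signed | $O(d/t)$ | $\widetilde O(nd/t)$ |

*Table 1. Dictionaries satisfying (2). A dash marks a bound that concerns size only.*

## 3 Efficient computation of all leverage scores

Algorithm 1 compresses scores that are already known. We now compute them. In this section $n\ge2$, $K_{ii}\le1$, $\lambda,t\in[1/n,1]$ and $\delta\in(0,1/2]$. We write $d=\max\{1,d_{\rm eff}(\lambda)\}$ and $\Gamma=\log(n/\delta)$, and $\widetilde O$ hides powers of $\Gamma$. Real arithmetic operations and kernel evaluations have unit cost.

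### 3.1 BLESS with thinning

We run BLESS only to constant accuracy, and use its output to whiten the data. We then draw a large sample and halve it repeatedly, choosing the halves so that the whitened second moments are balanced.

> **Algorithm 2 (BLESS with thinning).** Let $H=\lceil\log_2(1/t)\rceil$ and $\gamma_h=2^{-h}ct/\Gamma$, where $c>0$ is a small absolute constant.
> 1. Run BLESS to obtain $\widehat S=S_{\widehat w}$ satisfying (3) with $\varepsilon=1/2$. Put $b_i=\widehat S^{-1/2}a_i$ and $\widehat\ell_i=\|b_i\|^2$.
> 2. Independently for each $i$, set $w_i=1/p_i$ with probability $p_i=\min\{1,\widehat\ell_i/\gamma_H\}$, and $w_i=0$ otherwise.
> 3. For $h=H-1,\dots,0$:
>    - Split $\{j:0<w_j\widehat\ell_j<\gamma_h\}$ as evenly as possible into $4^h$ groups.
>    - Independently in each group, draw signs $\epsilon_j$ by the Gram–Schmidt walk [18, 19] on the vectors $2^{-1/2}(e_j,\ \gamma_h^{-1}w_j\,b_j\otimes b_j)$, where the $e_j$ are orthonormal.
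>    - Replace each of these $w_j$ by $(1+\epsilon_j)w_j$.

The vectors are never formed. The walk needs only their Gram matrix, whose entries are $\frac12(\mathbb 1_{j=l}+\gamma_h^{-2}w_jw_l\langle b_j,b_l\rangle^2)$.

Halving by discrepancy is standard for kernel coresets [15, 16], and the use of $4^h$ groups comes from Compress [17]. As for resistance sparsifiers [7, 8], we combine a spectral error of order $\sqrt t$ with a first-order error of order $t$. Here whitening takes the place of the graph decomposition.

### 3.2 Properties of BLESS with thinning

**Theorem 3.** *Let $R=\min\{n,1/(\lambda t^2)\}$ and $m=\min\{n,d/t\}$. With probability at least $1-\delta$, Algorithm 2 satisfies the following.*

*(a) It returns $O(d\,\Gamma/t)$ columns with positive weights.*

*(b) This one dictionary is $t$-accurate at every regularization level $\mu\ge\lambda$.*

*(c) It reads $\widetilde O(Rd+m^2)$ entries and takes time $\widetilde O(Rd^2+m^3)$.*

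**Corollary 1.** *With probability at least $1-\delta$, reading $\widetilde O(nm)$ entries gives all the scores $\ell(i,\mu)$, for $i\in[n]$ and $\mu\ge\lambda$, within a factor $1+t$. A signed dictionary of expected size $O(d/t)$ that is $t$-accurate at $\lambda$ can be found with the same probability, and with the same bound on the expected number of further entries.*

The next result applies to every algorithm, whether or not it uses (1).

**Theorem 4.** *Let $1\le d\le n$, $\lambda=1/d$ and $m=\min\{n,d/t\}\ge100$. Suppose that a randomized algorithm returns estimates satisfying (2), with probability at least $2/3$, on every $K$ with unit diagonal. Then it reads $\Omega(nm)$ entries in the worst case. All these matrices have $d_{\rm eff}(\lambda)\le d$.*

**Kernel evaluations.** Computing all the scores therefore takes $\widetilde\Theta(\min\{n^2,nd/t\})$ entries. The same order is known for approximating the solution of kernel ridge regression [3, 20], and our hard instance adapts the one in [20]. The regression upper bound approximates $(K+\lambda nI)^{-1}$ spectrally. That controls the relative error of $1-\ell(i,\lambda)$, which does not give (2) when the scores are small.

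**Time.** At accuracy $t$, the bounds of [1] give time $\widetilde O(d^2/(\lambda t^6))$ to build a dictionary and $\widetilde O(d^2/t^4)$ per score. Theorem 3 gives $\widetilde O(d^2/(\lambda t^2)+d^3/t^3)$ and $\widetilde O(d^2/t^2)$, respectively.

## 4 Conclusions

Relative accuracy $t$ for all leverage scores requires of order $d/t$ signed columns and, up to logarithms, $nd/t$ kernel evaluations. Positive weights carry an additional cost, which Theorem 2 determines. These are worst-case results in exact arithmetic, and we have not tested the algorithms numerically.

Two gaps remain: (a) the best constant in front of $d/t$ in Theorem 1, which lies between one and two, and (b) the logarithmic factors between Corollary 1 and Theorem 4.

## A Theoretical analysis of dictionary size

### A.1 Notation

We write $S=S_{w^*}$ and $\ell_i=\ell_i(w^*)$. The target is $w^*=\mathbf 1$, except in Section A.2. Zero vectors satisfy (2) automatically, so we discard them in upper bounds and use them as padding in lower bounds. The norm $\|\cdot\|_F$ is the Frobenius norm.

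### A.2 Proof of Theorem 1

In this section the vectors $a_i$ may be indexed by any set, and all weights are finitely supported. Each $S_w$ is the identity plus a finite rank operator, so its determinant is defined. Giving target weight zero to points outside the sample yields the extension stated after Theorem 1.

Let $d=\sum_iw_i^*\ell_i$. For admissible $w$, define
$$\Phi(w)=\sum_iw_i\ell_i-d-\log\frac{\det S_w}{\det S}.$$
The first two terms equal $\operatorname{Tr}(S^{-1}(S_w-S))$. Hence $\Phi(w)$ is the sum of $\sigma-1-\log\sigma$ over the eigenvalues $\sigma$ of $S^{-1/2}S_wS^{-1/2}$, and $\Phi(w)\ge0$.

**Lemma 1.** *Each correction in step 4 preserves admissibility and decreases $\Phi$ by at least $1/(2q^2)$.*

*Proof.* Let $\rho=\ell_i(w)/\ell_i$, $\Delta=1/\ell_i-1/\ell_i(w)$ and $v=S_w^{-1/2}a_i$. The new operator is $S_w^{1/2}(I+\Delta\,v\otimes v)S_w^{1/2}$. The middle factor has the eigenvalue $1+\Delta\ell_i(w)=\rho>0$, and its other eigenvalues are one. So admissibility is preserved and the determinant is multiplied by $\rho$.

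The potential therefore decreases by $\psi(\rho)=\log\rho+1/\rho-1$. This function decreases on $(0,1]$ and increases on $[1,\infty)$. Since $1/q=t/(1+t)$,
$$\psi(1+t)=-\log\Big(1-\frac1q\Big)-\frac1q\ge\frac1{2q^2},\qquad \psi\Big(\frac1{1+t}\Big)=\int_0^t\frac{x\,dx}{1+x}\ge\frac1{2q^2}.\qquad\square$$

**Lemma 2.** *After step 3, the total count $|N|=\sum_iN_i$ and the weights satisfy*
$$\mathbb E|N|=(q+1)d,\qquad \mathbb E\,\Phi(w)\le\frac{(q+1)d}{2q^2}.$$

*Proof.* Expansion in principal minors gives
$$\det S_w=\sum_T\det(L_{T,T})\prod_{i\in T}w_i.\tag{4}$$
Thus the normalizing constant in step 2 is $\det S$, and $\mathbb E|T|=\frac{\partial}{\partial\theta}\log\det S_{\theta w^*}\big|_{\theta=1}=d$. Step 1 contributes $qd$, which proves the first claim.

Let $P$ and $Q$ be the laws of $N$ after steps 1 and 2. For $T\subseteq\operatorname{supp}w^*$, the Poisson formula gives
$$P(N-\mathbf 1_T)=P(N)\prod_{i\in T}\frac{N_i}{qw_i^*\ell_i}.$$
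Average over $T$ and use (4). We obtain $Q(N)=P(N)Z(N)$, where $Z=\det S_w/\det S>0$ and $w_i=N_i/(q\ell_i)$. Under $P$, the total $|N|$ is Poisson with mean $qd$, so
$$\mathbb E_Q\big[(1+1/q)^{|N|}/Z\big]=\mathbb E_P\big[(1+1/q)^{|N|}\big]=e^d.$$
By Jensen's inequality, $-\mathbb E_Q\log Z\le d-(q+1)d\log(1+1/q)$. Finally, $\Phi=|N|/q-d-\log Z$, and therefore
$$\mathbb E_Q\Phi\le(q+1)d\Big(\frac1q-\log\Big(1+\frac1q\Big)\Big)\le\frac{(q+1)d}{2q^2}.\qquad\square$$

*Proof of Theorem 1.* (a) By Lemma 1 there are at most $2q^2\Phi(w)$ corrections, where $w$ is the vector from step 3. Each adds at most one column. By Lemma 2, the expected final size is at most $2(q+1)d=(4+2/t)d$. Some outcome has size at most the expectation.

(b) Let $k=\min\{n,\lceil(1+1/t)d\rceil-1\}$. Take $L=t'I_k$, padded with zeros. For $t'>t$ close enough to $t$, the effective dimension $kt'/(1+t')$ is at most $d$. If $i\le k$ is not in $J$, then $K_{J,i}=0$. Whatever $A$ is, (1) then overestimates the score by the factor $1+t'$. $\square$

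### A.3 Proof of the upper bound in Theorem 2

The bound $n$ is trivial. For the bound $d/t^2$ we use the following result [6, Section 4]. If $\|V\|\le1$, $\|V\|_F^2\le d$ and $\varepsilon\in(0,1/2)$, there is a diagonal $\Pi$ with $O(d/\varepsilon^2)$ nonzero entries such that $\|V^\top\Pi^2V-V^\top V\|\le\varepsilon$. Let $V$ have rows $S^{-1/2}a_i$ and take $\varepsilon=t/3$. Then $w_i=\Pi_{ii}^2$ satisfies (3), and hence (2).

For the remaining bound, put $\Lambda_m=1+\log(1+2n/m)$.

**Lemma 3.** *Let $w\ge0$ have support of size $m$, with $\sum_iw_i\ell_i\le d$ and $\ell_i(w)\le\sqrt2\,\ell_i$ for all $i$. Put $\varepsilon=2000(d/m)\sqrt{\Lambda_m}$, and suppose that $2\varepsilon\le\log\sqrt2$. Then there is $w'\ge0$, with support of size at most $7m/8$, such that $\sum_iw_i'\ell_i=\sum_iw_i\ell_i$ and*
$$\big|\log(\ell_i(w')/\ell_i(w))\big|\le2\varepsilon\qquad\text{for all }i.$$

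*Proof.* The hypotheses and $d\ge1$ imply $m>80$. The set $U=\{j:0<w_j\ell_j\le2d/m\}$ has at least $m/2$ elements. For $s\in[0,2]^U$, let $w^s$ be obtained from $w$ by multiplying $w_j$ by $s_j$ for $j\in U$. Let $\mathcal P$ be the set of such $s$ with
$$\sum_{j\in U}s_j=|U|,\qquad\sum_iw_i^s\ell_i=\sum_iw_i\ell_i.\tag{5}$$
For each of the $2n$ indices $\alpha=(i,\pm)$, put $z_\alpha(s)=\pm\log(\ell_i(w^s)/\ell_i(w))$.

**The potential.** Let $\beta=\Lambda_m/\varepsilon$. Let $\varphi(x)=-\log(1-e^x)$ for $x<0$, and let $\eta(x)=x\log x-x+1$. Then $\varphi>0$, $\varphi''=\varphi'(1+\varphi')$, and $0\le\eta\le1$ on $[0,2]$. For $s\in\mathcal P$ and $\tau>\max_\alpha z_\alpha(s)$, define
$$\Psi(s,\tau)=\tau+\frac1{\beta m}\sum_\alpha\varphi\big(\beta(z_\alpha(s)-\tau)\big)-\frac\varepsilon m\sum_{j\in U}\eta(s_j).$$
The sublevel sets are compact, so there is a minimizer $(s,\tau)$.

At $s=\mathbf 1$ and $\tau=\beta^{-1}\log(1+2n/m)$, each value of $\varphi$ equals $\log(1+m/(2n))\le m/(2n)$. So the minimum is at most $\Lambda_m/\beta=\varepsilon$. Since $\Psi\ge\tau-\varepsilon$, the minimizer has $\tau\le2\varepsilon$. Thus $w'=w^s$ has the required accuracy, and $\ell_i(w')\le2\ell_i$.

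Put $r_\alpha=\varphi'(\beta(z_\alpha(s)-\tau))/m>0$. Stationarity in $\tau$ gives $\sum_\alpha r_\alpha=1$.

**The second derivative.** Let $F=\{j\in U:0<s_j<2\}$, let $v_j=\sqrt{w_j}\,S_{w'}^{-1/2}a_j$, and let $g=4d/m$. Then
$$\|v_j\|^2\le g\quad(j\in F),\qquad\sum_{j\in F}s_j\,v_j\otimes v_j\preceq I.\tag{6}$$
For $\alpha=(i,\pm)$, let $u_\alpha$ be the unit vector along $S_{w'}^{-1/2}a_i$.

Given $y\in\mathbb R^F$, move $s_j$ to $s_j+\theta\sqrt{s_j}\,y_j$, and put $Y=\sum_{j\in F}y_j\sqrt{s_j}\,v_j\otimes v_j$. Then $z_\alpha$ changes by $\pm\log\langle u_\alpha,(I+\theta Y)^{-1}u_\alpha\rangle$. At $\theta=0$ we have $|z_\alpha'|=|\langle u_\alpha,Yu_\alpha\rangle|$ and $|z_\alpha''|\le2\|Yu_\alpha\|^2$. Hence, with $\tau$ fixed,
$$\Psi''\le2\sum_\alpha r_\alpha\|Yu_\alpha\|^2+\beta\sum_\alpha r_\alpha(1+mr_\alpha)\langle u_\alpha,Yu_\alpha\rangle^2-\frac\varepsilon m\|y\|^2.\tag{7}$$

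**Few coordinates are fractional.** A positive semidefinite form of trace $\sigma$ has at most $m/40$ eigenvalues above $40\sigma/m$. Each of the following can therefore be enforced by at most $m/40$ homogeneous linear conditions on $y$.

1. $\sum_\alpha r_\alpha\|Yu_\alpha\|^2\le(40g/m)\|y\|^2$. This form has trace $\sum_{\alpha,j}r_\alpha s_j\|v_j\|^2\langle v_j,u_\alpha\rangle^2\le g$, by (6).
2. $\|Y\|_F^2\le80g^2\|y\|^2$. This form has trace $\sum_js_j\|v_j\|^4\le2mg^2$.
3. $\sum_\alpha r_\alpha\langle u_\alpha,Yu_\alpha\rangle^2\le(40/m)\|Y\|_F^2$. As a form on symmetric matrices, the left side has trace one, and $Y$ is linear in $y$.
4. $\langle u_\alpha,Yu_\alpha\rangle=0$ whenever $r_\alpha>40/m$. There are at most $m/40$ such indices.

Two more conditions preserve (5). If $|F|\ge m/8$, then $|F|>m/10+2$, so some unit vector $y$ satisfies all the conditions. Since $\varepsilon=500g\sqrt{\Lambda_m}$, (7) gives
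$$m\Psi''\le80g+41\cdot3200\,\beta g^2-\varepsilon\le(80+263-500)\,g\sqrt{\Lambda_m}<0.$$
Small moves in both directions are feasible, so this contradicts minimality. Hence $|F|<m/8$.

By (5), at most $|U|/2$ coordinates of $s$ equal two. So at least $|U|/2-m/8\ge m/8$ of them equal zero. $\square$

Start from $w=\mathbf 1$, and apply Lemma 3 as long as the support is larger than $M=10^5(d/t)\sqrt{\Lambda_{d/t}}$. The support sizes decrease by a factor $7/8$ or better, and $\Lambda_m\le\Lambda_{d/t}$ at every step. So at any step the sum of the errors $2\varepsilon$, including the current one, is at most
$$8\cdot4000\,(d/M)\sqrt{\Lambda_{d/t}}=0.32\,t\le\min\{\log\sqrt2,\ \log(1+t)\}.$$
This verifies the hypotheses of the lemma inductively, and it shows that the final weights are $t$-accurate. Since $\Lambda_{d/t}\le4\log(2+nt/d)$, the bound follows. $\square$

### A.4 Proof of the lower bound in Theorem 2

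We use *bulk* points, which carry the covariance, and *probes*, which detect omitted bulk points. The probes are themselves columns, so a dictionary could use them to repair its errors. We prevent this by giving them a common extra direction, in which positive weights cannot cancel.

**Lemma 4.** *Let $t\le1/150$, and let $k,b$ be positive integers with $N=kb\le\sqrt k/(150t)$. There is a family of at most $3N2^k$ vectors, with effective dimension at most one, for which every $t$-accurate $w\ge0$ has at least $N/2$ nonzero entries.*

*Proof.* Let $z,g_0,g_1,\dots,g_N$ be orthonormal, and split $[N]$ into $b$ groups of size $k$. For each nonempty subset $T$ of a group, put $g_T=|T|^{-1/2}\sum_{j\in T}g_j$. Let $\mathcal U$ consist of $0$ and all the vectors $g_0\pm g_T$. The bulk points and the probes are
$$\frac{g_0+g_j}{\sqrt{4N-1}}\quad(j\in[N]),\qquad\qquad\sqrt{\frac t{|\mathcal U|}}\,(z+u)\quad(u\in\mathcal U).$$
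There are at most $3N2^k$ of them. The effective dimension is at most the sum of their squared norms, which is at most $2/3+3t\le1$.

For $w\ge0$, write
$$S_w=B+\sum_{u\in\mathcal U}\omega_u\,(z+u)\otimes(z+u),\qquad W=\sum_u\omega_u,$$
where $B$ is the identity plus the bulk terms. Then $I\preceq B\preceq S_w\preceq B+3WI$, so $\|B^{-1}-S_w^{-1}\|\le3W$. For the true weights we denote $B$ by $B_*$, and we have $W=t$.

**The probes receive little weight.** Every $u\in\mathcal U$ has $\|u\|\le\sqrt2$. Therefore
$$\frac1{\langle z,S_w^{-1}z\rangle}=\min_{y\perp z}\langle z+y,S_w(z+y)\rangle\ge1+\min_{x\ge0}\big(x^2+W(1-\sqrt2x)_+^2\big)=1+\frac W{1+2W}.$$
If $w$ is accurate at the probe with $u=0$, the left side is at most
$$\frac{1+t}{\langle z,S^{-1}z\rangle}\le(1+t)\langle z,Sz\rangle=(1+t)^2.$$
It follows that $W\le3t$.

**The bulk must be accurate by itself.** Let $D=B^{-1}-B_*^{-1}$, so that $Dz=0$. Write
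$$D=(B^{-1}-S_w^{-1})+(S_w^{-1}-S^{-1})+(S^{-1}-B_*^{-1}),$$
and evaluate at $z+u$. Using accuracy at that probe for the middle term, we get
$$|\langle u,Du\rangle|\le(9t+t+3t)\|z+u\|^2\le40t\qquad(u\in\mathcal U).$$
By polarization, $|\langle g_T,Dg_0\rangle|\le20t$ for every $T$.

**Omitted points are detected.** Suppose that fewer than $N/2$ bulk points have nonzero weight. Then some group contains a set $T$ of at least $k/2$ omitted indices. For this set $Bg_T=g_T$, so $\langle g_T,B^{-1}g_0\rangle=0$. On the other hand, direct multiplication gives
$$B_*\Big(g_0-\frac1{4N}\sum_{j=1}^Ng_j\Big)=\frac54\,g_0.$$
Hence
$$|\langle g_T,Dg_0\rangle|=\frac{\sqrt{|T|}}{5N}\ge\frac{30t}{\sqrt2}>20t,$$
a contradiction. $\square$

To finish, let $k=\lfloor\min\{\frac12\log_2(nt/d),\,(150t)^{-2}\}\rfloor$. If $k<1$, the claimed order is at most a constant times $\min\{n,d/t\}$, and Theorem 1(b) applies.

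Otherwise $t\le1/150$, and we take $b=\lfloor1/(150t\sqrt k)\rfloor\ge1$. Then $\sqrt k/(300t)\le N\le\sqrt k/(150t)$, and $3N2^k\le4^k/t\le n/d$. Take $\lfloor d\rfloor$ mutually orthogonal copies of the family in Lemma 4, padded with zeros to $n$ vectors. The scores in each copy depend only on the weights in that copy. So at least $\lfloor d\rfloor N/2=\Omega(d\sqrt k/t)$ columns are needed, which is the claimed bound. $\square$

## B Theoretical analysis for BLESS with thinning

### B.1 Preliminary results

Below, $C$ denotes absolute constants that may change from line to line and do not depend on $c$. We work in the span of the $a_i$, which has dimension at most $n$. We use four known results.

**(F1) BLESS** [1, Theorem 4(b),(c) and Appendix C]. With probability at least $1-\delta/2$, BLESS returns $\widehat w\ge0$ with $\widetilde O(d)$ nonzero entries and $\frac12S\preceq\widehat S\preceq\frac32S$. It reads $\widetilde O(d/\lambda)$ entries and takes time $\widetilde O(d^2/\lambda)$.

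**(F2) Gram–Schmidt walk** [18, 19]. For vectors $\xi_1,\dots,\xi_k$ of norm at most one, the walk returns random signs with
$$\mathbb E\exp\Big\langle\theta,\sum_j\epsilon_j\xi_j\Big\rangle\le\exp(C\|\theta\|^2)\qquad\text{for all }\theta.$$
For vectors $2^{-1/2}(e_j,x_j)$ with $x_j\in\mathbb R^k$, it runs in time $O(k^3)$ [19].

**(F3) Talagrand's comparison inequality** [22, Theorems 8.5.5 and 8.6.1]. Suppose that $\mathbb E\exp\langle\theta,\epsilon\rangle\le\exp(C\|\theta\|^2)$ for all $\theta$. Let $\Theta$ be bounded and symmetric, and let $G$ be a standard Gaussian vector. With probability at least $1-2e^{-x^2}$,
$$\sup_{\theta\in\Theta}\langle\theta,\epsilon\rangle\le C\Big(\mathbb E\sup_{\theta\in\Theta}\langle\theta,G\rangle+x\sup_{\theta\in\Theta}\|\theta\|\Big).$$

**(F4) Matrix concentration** [21, Theorems 4.1.1 and 6.1.1]. For symmetric $n\times n$ matrices,
$$\mathbb E\Big\|\sum_jG_jV_j\Big\|\le\Big(2\log(2n)\Big\|\sum_jV_j^2\Big\|\Big)^{1/2}.$$
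If the $X_j$ are independent, centred and symmetric, with $\|X_j\|\le r$ and $\|\sum_j\mathbb EX_j^2\|\le v$, then $\|\sum_jX_j\|\le C(\sqrt{vx}+rx)$ with probability at least $1-2ne^{-x}$.

### B.2 Proof of Theorem 3

Condition on a successful step 1, so that $\frac23\ell_i\le\widehat\ell_i\le2\ell_i$. The proof uses a number of further tail bounds that is polynomial in $n$. We apply each at confidence $1-e^{-C\Gamma}$, with $C$ large enough that their failure probabilities sum to at most $\delta/2$.

Call $w_j\widehat\ell_j$ the *mass* of $j$, and call step 2 *stage $H$*. By induction, every surviving point has mass at least $\gamma_h$ after stage $h$. Let $\Delta_h$ be the change in $S_w$ at stage $h$, starting from $S$, and put $E_h=S^{-1/2}\Delta_hS^{-1/2}$.

**The sampling stage.** Only indices with $p_i<1$ contribute to $E_H$. Their summands have norm at most $\ell_i/p_i\le\frac32\gamma_H$, and the total variance is at most $\frac32\gamma_H$. Since $\gamma_H\le ct^2/\Gamma$, (F4) gives
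$$\|E_H\|\le C\sqrt c\,t.\tag{8}$$
The total mass has mean at most $2d$ and variance at most $2d\gamma_H$, and its random summands are bounded by $\gamma_H$. For small $c$ it is therefore at most $3d$.

**Spectral error of the halving stages.** Suppose that before stage $h$ the total mass is at most $4d$ and $S_w\preceq2S$. Condition on the past. For the points being halved, put $V_j=w_jS^{-1/2}(a_j\otimes a_j)S^{-1/2}$. Then
$$E_h=\sum_j\epsilon_jV_j,\qquad\|V_j\|\le\tfrac32\gamma_h,\qquad\sum_jV_j\preceq2I.$$
Consequently $\|\sum_jV_j^2\|\le3\gamma_h$, and $\sum_j\langle u,V_ju\rangle^2\le3\gamma_h$ for every unit vector $u$.

Apply (F2) to the first component of the vectors in Algorithm 2. Since the groups are independent, the whole sign vector satisfies the hypothesis of (F3). Take $\Theta=\{\pm(\langle u,V_ju\rangle)_j:\|u\|=1\}$ and use (F4). We obtain
$$\|E_h\|\le C\sqrt{\gamma_h\Gamma}=C\,2^{-h/2}\sqrt{ct}.$$

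The squared masses of the halved points sum to at most $4d\gamma_h$. So the total mass changes by at most $C\sqrt{d\gamma_h\Gamma}\le C2^{-h/2}\sqrt c\,d$.

Both bounds are summable in $h$. For small $c$, the two assumptions therefore hold before every stage and after the last. At the end each survivor has mass at least $\gamma_0$, so $|J|\le4d/\gamma_0$. This proves (a). Moreover, $E=\sum_hE_h$ satisfies
$$\|E\|\le C\sqrt{ct}\le1/2.\tag{9}$$

**Error in a fixed direction.** Fix $f$ with $\langle f,Sf\rangle\le1$. Put $y=\widehat S^{1/2}f$, so that $\|y\|^2\le3/2$. A group at stage $h<H$ contributes
$$\gamma_h\Big\langle y\otimes y,\ \sum_j\epsilon_j\gamma_h^{-1}w_j\,b_j\otimes b_j\Big\rangle$$
to $\langle f,\Delta_hf\rangle$. By (F2), conditionally on the past, this is centred and subgaussian with variance proxy $C\gamma_h^2$, whatever the size of the group.

The proxies add up to at most $C\sum_{h<H}4^h\gamma_h^2=CH\gamma_0^2$, and $H\le C\Gamma$. Together with (8), the total change $\Delta=S_w-S$ satisfies
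$$|\langle f,\Delta f\rangle|\le C\sqrt c\,t+C\gamma_0\sqrt{H\Gamma}\le C\sqrt c\,t.\tag{10}$$

**Accuracy along the path.** For $\mu\ge\lambda$, let $S^\mu=S+(\mu/\lambda-1)I\succeq S$. The true and estimated scores at level $\mu$ are $\langle a_i,(S^\mu)^{-1}a_i\rangle$ and $\langle a_i,(S^\mu+\Delta)^{-1}a_i\rangle$. Put
$$f=\frac{(S^\mu)^{-1}a_i}{\sqrt{\ell(i,\mu)}},\qquad X=(S^\mu)^{-1/2}\Delta(S^\mu)^{-1/2}.$$
Then $f$ is deterministic, $\langle f,Sf\rangle\le1$, and $\|X\|\le\|E\|$. The identity $(I+X)^{-1}=I-X+X(I+X)^{-1}X$ gives
$$\Big|\frac{\widetilde\ell(i,\mu)}{\ell(i,\mu)}-1\Big|\le|\langle f,\Delta f\rangle|+2\|E\|^2.$$
By (9) and (10), this is at most $t/4$ for small $c$. We apply this bound to every $i$ and to every $\mu$ in a geometric grid of ratio $1+t/10$ covering $[\lambda,3/t]$. The grid has $O(n\log n)$ points.

Because $w\ge0$, both scores are nonincreasing in $\mu$, and both become nondecreasing when multiplied by $\mu$. Their ratio thus changes by at most a factor $1+t/10$ between grid points. This gives (2) on $[\lambda,3/t]$.

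Finally, $\|S\|\le2/\lambda$ and $\|S_w\|\le3/\lambda$. So both scores lie between $\lambda\|a_i\|^2/(\mu+3)$ and $\lambda\|a_i\|^2/\mu$, which gives (2) for $\mu\ge3/t$. This proves (b).

**Cost.** We have $\widehat\ell_i\le1/(\lambda n)$. As in BLESS-R [1], step 2 can first select candidates at the uniform rate $\min\{1,1/(\lambda n\gamma_H)\}$, using geometric skips, and then apply rejection sampling. There are $\widetilde O(R)$ candidates.

For each candidate we read its diagonal entry and its entries against the BLESS dictionary $(\widehat J,\widehat A)$, and we solve one linear system in time $\widetilde O(d^2)$. Each inner product
$$\langle b_i,b_j\rangle=L_{ij}-L_{\widehat J,i}^\top(L_{\widehat J,\widehat J}+\widehat A)^{-1}L_{\widehat J,j}$$
then costs one entry and time $\widetilde O(d)$.

Stage $h$ halves $n_h\le\min\{n,\,2^{h+3}d/\gamma_0\}$ points, in groups of size at most $\lceil n_h/4^h\rceil$. The number of pairs within groups is at most $n_h^2/4^h=\widetilde O(m^2)$. Factoring the Gram matrices and running the walks takes time $O(n_h+n_h^3/16^h)=\widetilde O(R+m^3)$. Summing over the stages, and using $d\le m$ and $1/\lambda\le R$, proves (c). $\square$

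### B.3 Proof of Corollary 1

Run Algorithm 2 with a smaller constant $c$. The same proof, with a finer and longer grid, gives accuracy $t/3$. Evaluating (1) needs only the diagonal and the selected columns, which is $\widetilde O(nm)$ entries.

Next use its output as the target $w^*$ of Algorithm 1, again with accuracy $t/3$. The effective dimension of this target is
$$\sum_iw_i^*\ell_i(w^*)\le2\sum_iw_i^*\widehat\ell_i\le8d.$$
By Section A.2, the result has expected size $O(d/t)$. The only new entries read are those of the columns added by corrections. The accuracy is $(1+t/3)^2\le1+t$. $\square$

### B.4 Proof of Theorem 4

Let $k=\lfloor m/100\rfloor$. Give the $n$ points independent uniform labels in $[k]$, and let $K_{jl}$ be one if the labels of $j$ and $l$ agree and zero otherwise. Choose $i$ uniformly, and obtain $K'$ by setting the off-diagonal entries of row and column $i$ to zero. Both matrices are positive semidefinite with unit diagonal. Any such matrix has $d_{\rm eff}(\lambda)\le1/\lambda=d$.

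Let $Z$ be the number of other points with the label of $i$, and put $x=d/n\le1$. The score of $i$ is $x/(1+x+xZ)$ in $K$ and $x/(1+x)$ in $K'$. The variable $Z$ is binomial with mean $(n-1)/k\ge99$. By Chebyshev's inequality, $Z\ge n/(4k)$ with probability at least $0.95$. In that case the ratio of the two scores is at least
$$1+\frac d{8k}\ge1+12t>(1+t)^2,$$
so no estimate is accurate for both.

Suppose that the algorithm reads at most $nk/200$ entries, and run it on $K$ and on $K'$ with the same random seed. Consider two events.

1. The run on $K$ makes more than $k/10$ queries involving $i$. This run is independent of $i$, so by Markov's inequality the probability is at most $0.1$.
2. In the run on $K'$, one of the first $\lfloor k/10\rfloor$ queries involving $i$ pairs it with another point of the same label. This run is independent of the label of $i$, so the probability is at most $0.1$.

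The two runs can first differ only at a query that pairs $i$ with another point of the same label. If neither event occurs, they therefore coincide. So with probability at least $0.75$, at least one of the two outputs is wrong. The assumed guarantee bounds this probability by $2/3$, a contradiction. $\square$
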